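\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{{\rm T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Short Proof of the Convergence Rates in the Structural-Factor Model for High-Dimensional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the main estimation theorem of Gao and Tsay (2019), which bounds the errors in the loadings and factors obtained by a canonical correlation analysis of detrended high-dimensional time series. The proof combines a variance bound with a matrix inequality that holds for every sample, including those with a singular covariance matrix. For the loadings, no inverse sample covariance matrix has to be controlled, and fixed and growing dimensions are treated together. The rate improves from $\kappa_1^{-2}\kappa_2pT^{-1/2}$ to $\kappa_1^{-1}pT^{-1/2}$, where $p$ is the dimension, $T$ is the sample size, and $\kappa_1\le\kappa_2$ bound the spectrum of the covariance matrix. It holds in expectation and without a growth condition on $p$.
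\end{abstract}

\section{Introduction}

Large panels of environmental and economic time series typically contain trends, seasonal cycles and a few sources of serial dependence. Those sources can be found by canonical correlation analysis (CCA), as in Tiao and Tsay (1989), or from autocovariance matrices; see Lam et al.\ (2011) and Chang et al.\ (2015), among others. Gao and Tsay (2019), henceforth GT, remove the trend and the seasonal part by least squares and then apply CCA to the residuals and their lags. Their Theorem 3, which we take as their main theorem, gives convergence rates for the resulting loadings and factors. Jia et al.\ (2026) recently extended the model to allow a structural change.

The difficulty is that the sample CCA matrix is a product of five random matrices, three of which are inverses or inverse square roots. A common approach is to restrict attention to small perturbations and to control the factors separately; see, for instance, Wells et al.\ (2024, Proposition 29) and Han et al.\ (2026). The closest argument to ours is that of Gao et al.\ (2019, Section 3.1) for independent data. They reduce the problem to the ratio $\Sigma^{-1/2}\wh\Sigma^{1/2}$ of population and sample square roots, which they bound using a theorem of Mathias (1997) and an analysis of its remainder. Their bound is in terms of relative errors. It carries a logarithm of the dimension and requires the perturbation to be small compared with the inverse square of the condition number. They note that this step can be bypassed for bounded data.

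The aim of this paper is to prove the theorem of GT without such a local analysis. We use the same ratio, together with the fact that sample canonical correlations never exceed one, which was also exploited by Fukumizu et al.\ (2007). The ratio can be bounded, for a perturbation of any size, by evaluating one quadratic form. This gives
\begin{equation}\label{key}
\|\wh M-M\|_2\le \frac{7}{\kappa}\,\|\wh\Gamma-\Gamma\|_2 ,
\end{equation}
where $M$ is the CCA matrix, $\Gamma$ is the joint covariance matrix of the present and the past, and $\kappa$ is a lower bound for the eigenvalues of its two \emph{population} diagonal blocks. We then treat detrending and end effects as a single perturbation of the data matrix, and take expectations in (\ref{key}).

The remaining tools are classical. The square-root inequality is found in van Hemmen and Ando (1980). The eigenvector step is the argument of Davis and Kahan (1970) in the form given by Yu et al.\ (2015). Bounding a sample covariance matrix through the variances of its entries is standard in the factor literature cited above. We prove all three, and quote only Weyl's eigenvalue inequality and Davydov's covariance inequality. The online supplement containing the original proof was not available to us, so our comparison with GT concerns their hypotheses and conclusions.

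Section 2 describes the model and the estimators. Section 3 states the results and derives the theorem of GT from them, and Section 4 concludes. The proofs are in the Appendix. Throughout, $\|\cdot\|_2$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, $H^\T$ is the transpose of $H$, and $\mathcal M(H)$ is its column space. We write $A\preceq B$ if $B-A$ is nonnegative definite. Square roots are symmetric and nonnegative definite, and negative powers of a singular matrix are taken in the Moore--Penrose sense.

\section{Methodology}

\subsection{The Setting}

We observe $y_t\in\mathbb R^p$ for $t=1,\ldots,T$, with components
\begin{equation}\label{model}
y_{it}=\sum_{j=0}^{d_0}\alpha_{ij}t^j+\sum_{l=1}^{k_0}\{\beta_{il}\cos(\rho_lt)+\gamma_{il}\sin(\rho_lt)\}+\eta_{it},\qquad \rho_l=2\pi l/s .
\end{equation}
The period $s$ and the orders $d_0$ and $k_0<s/2$ are fixed. The process $\{\eta_t:t\in\mathbb Z\}$ is weakly stationary with mean zero, and
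\[
\eta_t=\wt L\xi_t,\qquad \xi_t=(f_t^\T,\varepsilon_t^\T)^\T,\qquad \Cov(\xi_t)=I_p .
\]
Here $\wt L$ is nonsingular, $f_t$ contains $r\ge1$ factors, and the $v=p-r$ components of $\varepsilon_t$ are uncorrelated with the past of $\eta_t$.

Fix $m\ge1$, let $\eta_{t,m}=(\eta_{t-1}^\T,\ldots,\eta_{t-m}^\T)^\T$, and define $\xi_{t,m}$ likewise. Put
\begin{equation}\label{M}
\Gamma=\Cov\begin{pmatrix}\eta_t\\ \eta_{t,m}\end{pmatrix}
=\begin{pmatrix}\Sigma&B\\ B^\T&N\end{pmatrix},\qquad
K=\Sigma^{-1/2}BN^{-1/2},\qquad M=KK^\T .
\end{equation}
GT denote $\Sigma$, $B$ and $N$ by $\Sigma_\eta$, $\Sigma_{\eta\eta_m}$ and $\Sigma_{\eta_m}$. As in their paper, $m$ is large enough for $M$ to have rank $r$, so its eigenvalues are $\lambda_1^2\ge\cdots\ge\lambda_r^2>0$ and $\lambda_j^2=0$ for $j>r$. The matrix $L=(L_1,L_2)=\Sigma^{-1/2}\wt L$ is orthogonal, and the $v$ columns of $L_2$ span the null space of $M$. The factors are rotated so that the columns of $L_1$ are eigenvectors for $\lambda_1^2,\ldots,\lambda_r^2$. Thus $f_t=L_1^\T\Sigma^{-1/2}\eta_t$. If $v=0$, statements about $L_2$ are omitted.

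\subsection{The Estimators}

Fit (\ref{model}) to each series by least squares, with $d_0$, $k_0$ and $r$ known. Estimated orders are considered in Proposition \ref{prop}. Let $\wh\eta_t$ be the residuals, which sum to zero, and set $\wh\eta_t=0$ for $t\le0$. Let $\wh Z$ be the $T\times(m+1)p$ matrix with rows $(\wh\eta_t^\T,\ldots,\wh\eta_{t-m}^\T)$, and put $\wh\Gamma=T^{-1}\wh Z^\T\wh Z$. The proofs also cover the version in which every column of $\wh Z$ is first centered.

Define $\wh\Sigma,\wh B,\wh N,\wh K$ and $\wh M$ from $\wh\Gamma$ as in (\ref{M}). The columns of $\wh L=(\wh L_1,\wh L_2)$ are orthonormal eigenvectors of $\wh M$ for its eigenvalues $\wh\lambda_1^2\ge\cdots\ge\wh\lambda_p^2$, and $\wh f_t=\wh L_1^\T\wh\Sigma^{-1/2}\wh\eta_t$.

Even when the positive eigenvalues are distinct, the model determines the columns of $L_1$ only up to sign, and $L_2$ only up to an orthogonal change of basis. In $\|\wh L_i-L_i\|_2$ we therefore take the version of $L_i$ nearest to $\wh L_i$. The vector $L_1f_t$ does not depend on this choice.

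\section{Theoretical Properties}

Let $\alpha_p(k)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $j$, all $A\in\sigma(\eta_t:t\le j)$ and all $A'\in\sigma(\eta_t:t\ge j+k)$. The constants $\gamma$, $C_0$, $C_1$ and $C_3$ below do not depend on $p$.

\begin{assumption}
$\sum_{k\ge1}\alpha_p(k)^{1-2/\gamma}\le C_0$ for some $\gamma>2$.
\end{assumption}

\begin{assumption}
$E|\eta_{it}|^{2\gamma}\le C_1$ for all $i$ and $t$.
\end{assumption}

These correspond to Assumptions 1 and 2 of GT, who impose the mixing condition on the larger process $(y_t,f_t)$. From now on $T\ge T_0$, where $T_0$ depends only on $(s,d_0,k_0)$. The letter $C$ denotes constants depending only on $(s,d_0,k_0,m,\gamma,C_0,C_1,C_3)$. The first result contains Theorem 1 of GT.

\begin{theorem}\label{th1}
Under Assumptions 1--2, for all $i\le p$, $0\le j\le d_0$, $1\le l\le k_0$ and $1\le t\le T$, each of
\[
T^j(\wh\alpha_{ij}-\alpha_{ij}),\qquad \wh\beta_{il}-\beta_{il},\qquad \wh\gamma_{il}-\gamma_{il},\qquad \wh\eta_{it}-\eta_{it}
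\]
has second moment at most $C/T$.
\end{theorem}

The loadings require two further conditions.

\begin{assumption}
$\Cov(\xi_{t,m})\succeq C_3I$ and $\wt L\wt L^\T\succeq\kappa_1I$, where $C_3>0$, and $\kappa_1>0$ may depend on $p$.
\end{assumption}

\begin{assumption}
$g=\min_{1\le j\le r}(\lambda_j^2-\lambda_{j+1}^2)>0$.
\end{assumption}

Assumption 3 keeps the two lower bounds in Assumption 4 of GT and drops the three upper bounds, among them $\wt L\wt L^\T\preceq\kappa_2I$. Our Assumption 4 is their Assumption 5. Write
\[
\delta_T=\kappa_1^{-1}pT^{-1/2}.
\]

\begin{theorem}\label{th2}
Under Assumptions 1--4, for every $p$,
\begin{equation}\label{load}
E\|\wh L_i-L_i\|_2\le Cr^{1/2}g^{-1}\delta_T,\qquad i=1,2.
\end{equation}
If $\delta_T\to0$, then for any $t=t(T)\in\{1,\ldots,T\}$,
\begin{equation}\label{fac}
p^{-1/2}\|\wh L_1\wh f_t-L_1f_t\|_2=O_p(\|\wh L_1-L_1\|_2+\delta_T).
\end{equation}
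\end{theorem}

Theorem \ref{th2} implies Theorem 3 of GT, in which $r$ is fixed and the eigenvalue gaps are treated as constants; see Remark \ref{gap}. For fixed $p$, that theorem asserts that both errors are $O_p(T^{-1/2})$, which is immediate from (\ref{load}) and (\ref{fac}). For $p=o\{\min(T^{1/2},\kappa_2^{-1}\kappa_1^2T^{1/2})\}$, it asserts that
\begin{align*}
\|\wh L_i-L_i\|_2&=O_p(\kappa_1^{-2}\kappa_2pT^{-1/2}),\qquad i=1,2,\\
p^{-1/2}\|\wh L_1\wh f_t-L_1f_t\|_2&=O_p(\|\wh L_1-L_1\|_2+\kappa_1^{-3/2}p^{3/2}T^{-1/2}+\kappa_1^{-1/2}p^{1/2}T^{-1/2}).
\end{align*}
Since $\kappa_1\le\kappa_2$, we have $\delta_T\le\kappa_1^{-2}\kappa_2pT^{-1/2}\to0$, which gives the first line. The second follows because $\delta_T$ is the geometric mean of its last two terms.

If eigenvalues are tied, one estimates the loading spaces instead. For $p\times n$ matrices $H_1,H_2$ with orthonormal columns, let
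\[
D(\mathcal M(H_1),\mathcal M(H_2))=\{1-n^{-1}\operatorname{tr}(H_1H_1^\T H_2H_2^\T)\}^{1/2}.
\]
The next result implies Theorem 4 of GT in the same way.

\begin{theorem}\label{th3}
Under Assumptions 1--3, for every $p$,
\[
E\,D(\mathcal M(\wh L_i),\mathcal M(L_i))\le C\lambda_r^{-2}\delta_T,\qquad i=1,2.
\]
\end{theorem}

When the orders are unknown, GT let $(\wh k_i,\wh d_i)$ minimize $\log\{{\rm RSS}_i(k,d)/T\}+(k+d)\pi_T$ over $k\le\bar k$ and $d\le\bar d$, and use $\wh k=\max_i\wh k_i$ and $\wh d=\max_i\wh d_i$. Here ${\rm RSS}_i$ is the residual sum of squares of series $i$, the limits $\bar d\ge d_0$ and $k_0\le\bar k<s/2$ are fixed, and $\pi_T=C_TT^{-1}\log\max(p,T)$ with $C_T\to\infty$. The rates do not require this selection to be consistent.

\begin{proposition}\label{prop}
Suppose that $\pi_T\to0$, that $\alpha_{1d_0}^2/\pi_T\to\infty$ if $d_0>0$, and that $(\beta_{1k_0}^2+\gamma_{1k_0}^2)/\pi_T\to\infty$ if $k_0>0$. Then the rates in Theorems \ref{th2} and \ref{th3} hold in probability when $(\wh k,\wh d)$ replaces $(k_0,d_0)$.
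\end{proposition}

The conditions on the coefficients are Assumption 3 of GT for a single series. They force $\pi_T\to0$ when the coefficients concerned are bounded.

\begin{remark}\label{gap}
The rates of GT display neither $g$ nor $\lambda_r$. As $p$ grows, their Theorems 3 and 4 must be read with $g$ and $\lambda_r$, respectively, bounded away from zero. To see this, take $r=1$, $T=p^4$, independent standard normal noise, and an independent Gaussian AR(1) factor with unit variance and coefficient $\phi=p^{-4}$. Place the factor in either the first or the second coordinate of $\eta_t$. In both cases the Kullback--Leibler divergence of $(\eta_1,\ldots,\eta_T)$ from pure noise is $-\frac12(T-1)\log(1-\phi^2)\to0$. The two laws thus merge in total variation while their loadings are orthogonal, so no estimator is consistent for both.
\end{remark}

\begin{remark}
Theorem 5 of GT, a chi-squared limit for the statistic used to choose $r$, is a separate claim, and it needs more than the stated assumptions. Take $p=2$, $r=m=1$ and $\wt L=I_2$. Let $f_t$ be a unit-variance Gaussian AR(1) series with coefficient $1/2$, and let $\varepsilon_t=z_tz_{t-1}$, where the $z_t$ are i.i.d.\ $N(0,1)$ and independent of $\{f_t\}$. This white noise is an example of Romano and Thombs (1996). By (\ref{var}) and (\ref{b}) below, detrending changes $\wh B$ by $O_p(T^{-1})$, and the off-diagonal entries of $\wh B$ are $O_p(T^{-1/2})$. Since $\wh\lambda_1^2\wh\lambda_2^2=(\det\wh B)^2/(\det\wh\Sigma\det\wh N)$ and $\wh\lambda_1^2\to_p1/4$, the statistic is
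\[
-T\log(1-\wh\lambda_2^2)=\Big(T^{-1/2}\sum_{t=1}^Tz_tz_{t-1}^2z_{t-2}\Big)^2+o_p(1).
\]
The summands are stationary, 2-dependent and uncorrelated, with mean zero and variance 3. The limit is therefore $3\chi_1^2$ rather than $\chi_1^2$.
\end{remark}

\section{Concluding Remark}

We have obtained the estimation rates of the structural-factor model from a variance bound and inequality (\ref{key}). Because the inequality is deterministic, it applies to any nonnegative definite estimator of $\Gamma$. A sharper covariance bound, obtained for instance under lighter tails, passes to the loadings with no further work.

\appendix
\section{Appendix: Proofs}

We use two standard inequalities.
\begin{itemize}
\item Weyl's inequality: the $j$th largest eigenvalues of symmetric matrices $A$ and $A'$ differ by at most $\|A-A'\|_2$.
\item Davydov's inequality (Hall and Heyde, 1980, Corollary A.2): if $X$ and $Y$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, then $|\Cov(X,Y)|\le8\alpha^{1-2/\gamma}(E|X|^\gamma E|Y|^\gamma)^{1/\gamma}$.
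\end{itemize}
Suppose that each $X_t$ is a function of $\eta_{t-m},\ldots,\eta_t$ with $E|X_t|^\gamma\le C$. Bounding the covariances by Cauchy--Schwarz at lags up to $m$, and by Davydov's inequality and Assumption 1 at larger lags, gives
\begin{equation}\label{var}
\Var\Big(T^{-1}\sum_{t=1}^TX_t\Big)\le C/T .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $x_t$ be the vector of the bounded regressors $(t/T)^j$, $\cos(\rho_lt)$ and $\sin(\rho_lt)$. Summation by parts gives $\sum_{t\le T}(t/T)^je^{{\rm i}\omega t}=O(1)$ for $\omega\notin2\pi\mathbb Z$. As the $\rho_l$ are distinct points of $(0,\pi)$, it follows that $G_T=T^{-1}\sum_tx_tx_t^\T$ tends to ${\rm diag}(H,\frac12I)$, where $H$ is the Gram matrix of $1,u,\ldots,u^{d_0}$ in $L^2[0,1]$. This limit is positive definite, so $\|G_T^{-1}\|_2\le C$ for $T\ge T_0$. The vector $b_i$ of rescaled coefficient errors satisfies
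\begin{equation}\label{b}
b_i=G_T^{-1}\,T^{-1}\sum_{t=1}^Tx_t\eta_{it},\qquad \wh\eta_{it}-\eta_{it}=-x_t^\T b_i ,
\end{equation}
and (\ref{var}) gives $E\|b_i\|_2^2\le C/T$.
\end{proof}

\begin{lemma}\label{cov}
Under Assumptions 1--2, $E\|\wh\Gamma-\Gamma\|_2\le CpT^{-1/2}$.
\end{lemma}

\begin{proof}
Let $Z$ have rows $(\eta_t^\T,\ldots,\eta_{t-m}^\T)$ for $1\le t\le T$, and put $R=\wh Z-Z$. Then
\[
E\|T^{-1}Z^\T Z-\Gamma\|_F^2\le Cp^2/T,\qquad E\|Z\|_F^2\le CpT,\qquad E\|R\|_F^2\le Cp .
\]
The first bound is (\ref{var}) applied to each entry, and the second follows from Assumption 2. For the third, each column of $R$ has at most $m$ entries that come from the zero padding, and these have bounded second moments. Its other entries have second moments at most $C/T$ by Theorem \ref{th1}. Centering $\wh Z$ preserves the third bound, because centering does not increase $\|R\|_F$ and, by (\ref{var}), changes $Z$ by at most $Cp$ in expected squared Frobenius norm. Now apply Cauchy--Schwarz to
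\[
\|\wh\Gamma-\Gamma\|_2\le\|T^{-1}Z^\T Z-\Gamma\|_F+T^{-1}(2\|Z\|_F\|R\|_F+\|R\|_F^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lip}
Let $\Gamma$ and $\wh\Gamma$ be any nonnegative definite matrices partitioned as in (\ref{M}), with $\Sigma\succeq\kappa I$ and $N\succeq\kappa I$ for some $\kappa>0$. Put $\delta=\|\wh\Gamma-\Gamma\|_2/\kappa$ and $U=\Sigma^{-1/2}\wh\Sigma^{1/2}$. Then
\[
\|U-I\|_2\le\delta\qquad\text{and}\qquad\|\wh M-M\|_2\le7\delta .
\]
\end{lemma}

\begin{proof}
Let $x$ be a unit eigenvector of $\Delta=\wh\Sigma^{1/2}-\Sigma^{1/2}$ for an eigenvalue of largest modulus. Since $\wh\Sigma-\Sigma=\wh\Sigma^{1/2}\Delta+\Delta\Sigma^{1/2}$,
\[
\kappa\delta\ge|x^\T(\wh\Sigma-\Sigma)x|=\|\Delta\|_2\;x^\T(\wh\Sigma^{1/2}+\Sigma^{1/2})x\ge\kappa^{1/2}\|\Delta\|_2 .
\]
Hence $\|U-I\|_2=\|\Sigma^{-1/2}\Delta\|_2\le\delta$. Likewise $V=N^{-1/2}\wh N^{1/2}$ satisfies $\|V-I\|_2\le\delta$.

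Write $\wh\Gamma=(X,Y)^\T(X,Y)$. The polar factors $Q_1=X\wh\Sigma^{-1/2}$ and $Q_2=Y\wh N^{-1/2}$ have norm at most one, and $X=Q_1\wh\Sigma^{1/2}$, $Y=Q_2\wh N^{1/2}$. So $\wh K=Q_1^\T Q_2$ has norm at most one, as does $K$ for the same reason, and $\wh\Sigma^{1/2}\wh K\wh N^{1/2}=\wh B$. Therefore
\[
U\wh KV^\T=K+\Sigma^{-1/2}(\wh B-B)N^{-1/2}.
\]
The left side is within $2\delta+\delta^2$ of $\wh K$, and the right side is within $\delta$ of $K$. Thus
\[
\|\wh M-M\|_2\le2\|\wh K-K\|_2\le6\delta+2\delta^2,
\]
which proves the claim for $\delta\le1/2$. For larger $\delta$ it is trivial, because $M$ and $\wh M$ both lie between $0$ and $I$.
\end{proof}

\begin{lemma}\label{vec}
Put $e=\|\wh M-M\|_2$. Let $\mu$ be an eigenvalue of $M$ at distance at least $h>0$ from the rest of the spectrum. Let $A$ consist of all the columns of $L$ with eigenvalue $\mu$, and $\wh A$ of the corresponding columns of $\wh L$. Then $\|(I-AA^\T)\wh A\|_2\le2e/h$, and $\|\wh A-AO\|_2\le3e/h$ for some orthogonal matrix $O$.
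\end{lemma}

\begin{proof}
We have $\wh M\wh A=\wh A\Lambda$ with $\Lambda$ diagonal, and $\|\Lambda-\mu I\|_2\le e$ by Weyl's inequality. Hence
\[
h\|(I-AA^\T)\wh A\|_2\le\|(M-\mu I)\wh A\|_2=\|(M-\wh M)\wh A+\wh A(\Lambda-\mu I)\|_2\le2e .
\]
Take a polar decomposition $A^\T\wh A=OW$, with $O$ orthogonal and $0\preceq W\preceq I$. Then
\[
(\wh A-AO)^\T(\wh A-AO)=2(I-W)\preceq2(I-W^2)=2\wh A^\T(I-AA^\T)\wh A,
\]
so $\|\wh A-AO\|_2\le2\sqrt2\,e/h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
By Assumption 3,
\[
N=(I_m\otimes\wt L)\Cov(\xi_{t,m})(I_m\otimes\wt L)^\T\succeq C_3\kappa_1I,
\]
and $\Sigma$ is a diagonal block of $N$. Lemmas \ref{cov} and \ref{lip}, with $\kappa=C_3\kappa_1$, give
\begin{equation}\label{e}
E(e)\le7E(\delta)\le C\delta_T .
\end{equation}
Apply Lemma \ref{vec} with $h=g$ to $L_2$, and to each column of $L_1$, in which case $O$ is a sign. We get $\|\wh L_2-L_2\|_2\le3e/g$ and $\|\wh L_1-L_1\|_2\le3r^{1/2}e/g$. This proves (\ref{load}).

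For (\ref{fac}), put $w=\Sigma^{-1/2}\eta_t$ and $\wh w=\wh\Sigma^{-1/2}\wh\eta_t$, so that $E\|w\|_2^2=p$. Then
\[
\|\wh L_1\wh f_t-L_1f_t\|_2=\|\wh L_1\wh L_1^\T\wh w-L_1L_1^\T w\|_2\le\|\wh w-w\|_2+2\|\wh L_1-L_1\|_2\|w\|_2 .
\]
By (\ref{e}), $\delta\le1/2$ with probability tending to one. In that case $\|U^{-1}\|_2\le2$ and
\[
U(\wh w-w)=(I-U)w+\Sigma^{-1/2}(\wh\eta_t-\eta_t).
\]
Theorem \ref{th1} now gives $p^{-1/2}\|\wh w-w\|_2=O_p(\delta_T+\kappa_1^{-1/2}T^{-1/2})$. This is $O_p(\delta_T)$, because $\kappa_1\le\Var(\eta_{1t})\le C_1^{1/\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Since $L^\T\wh L$ is orthogonal, the two squared distances are $\|L_1^\T\wh L_2\|_F^2/r$ and $\|L_1^\T\wh L_2\|_F^2/v$. The matrix $L_1^\T\wh L_2$ is $r\times v$, so both are at most $\|L_1^\T\wh L_2\|_2^2$. Lemma \ref{vec} with $\mu=0$ and $h=\lambda_r^2$ gives $\|L_1^\T\wh L_2\|_2\le2e/\lambda_r^2$. Now use (\ref{e}), which did not require Assumption 4.
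\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Each of the finitely many pairs with $k\ge k_0$ and $d\ge d_0$ specifies (\ref{model}) correctly, so the theorems apply to it. It suffices to show that series 1 selects such a pair with probability tending to one.

Take any other pair $(k,d)$, and let $k'=\max(k,k_0)$ and $d'=\max(d,d_0)$. The difference ${\rm RSS}_1(k,d)-{\rm RSS}_1(k',d')$ is the squared distance between the two fitted vectors. By the bound on $G_T^{-1}$ for the larger model, it is at least $cT$ times the squared distance between their rescaled coefficient vectors, for a constant $c>0$.

The smaller fit sets to zero a block of rescaled coefficients whose true length $a$ satisfies $a^2/\pi_T\to\infty$. The larger fit estimates this block with error $O_p(T^{-1/2})=o_p(a)$. Also ${\rm RSS}_1(k',d')\le\sum_t\eta_{1t}^2=O_p(T)$. Since $\pi_T\to0$, it follows that
\[
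\frac1{\pi_T}\log\frac{{\rm RSS}_1(k,d)}{{\rm RSS}_1(k',d')}\ge\frac1{\pi_T}\log\Big[1+\frac{ca^2\{1+o_p(1)\}}{T^{-1}\sum_t\eta_{1t}^2}\Big]\to_p\infty .
\]
The two penalties differ by at most $(k_0+d_0)\pi_T$, so $(k',d')$ is preferred to $(k,d)$ with probability tending to one.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chang, J., Guo, B. and Yao, Q. (2015). High dimensional stochastic regression with latent factors, endogeneity and nonlinearity. {\sl Journal of Econometrics}, 189, 297--312.
\item Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. {\sl SIAM Journal on Numerical Analysis}, 7, 1--46.
\item Fukumizu, K., Bach, F. R. and Gretton, A. (2007). Statistical consistency of kernel canonical correlation analysis. {\sl Journal of Machine Learning Research}, 8, 361--383.
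\item Gao, C., Garber, D., Srebro, N., Wang, J. and Wang, W. (2019). Stochastic canonical correlation analysis. {\sl Journal of Machine Learning Research}, 20. arXiv:1702.06533.
\item Gao, Z. and Tsay, R. S. (2019). A structural-factor approach to modeling high-dimensional time series and space-time data. {\sl Journal of Time Series Analysis}, 40, 343--362. arXiv:1808.06518.
\item Hall, P. and Heyde, C. C. (1980). {\sl Martingale Limit Theory and Its Application}. Academic Press, New York.
\item Han, Z., Matthes, S. and Shen, H. (2026). Provable subspace identification of nonlinear multi-view CCA. arXiv:2602.23785.
\item Jia, L., Hu, S. and Gao, Z. (2026). Structural change detection in high-dimensional transformed factor models via canonical correlation analysis. arXiv:2606.01553.
\item Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. {\sl Biometrika}, 98, 901--918.
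\item Mathias, R. (1997). A bound for the matrix square root with application to eigenvector perturbation. {\sl SIAM Journal on Matrix Analysis and Applications}, 18, 861--867.
\item Romano, J. P. and Thombs, L. A. (1996). Inference for autocorrelations under weak assumptions. {\sl Journal of the American Statistical Association}, 91, 590--600.
\item Tiao, G. C. and Tsay, R. S. (1989). Model specification in multivariate time series (with discussion). {\sl Journal of the Royal Statistical Society, Series B}, 51, 157--213.
\item van Hemmen, J. L. and Ando, T. (1980). An inequality for trace ideals. {\sl Communications in Mathematical Physics}, 76, 143--148.
\item Wells, L., Thurimella, K. and Bacallado, S. (2024). Regularised canonical correlation analysis: graphical lasso, biplots and beyond. arXiv:2403.02979.
\item Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis--Kahan theorem for statisticians. {\sl Biometrika}, 102, 315--323.
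\end{list}

\end{document}
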